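# Exact Recovery of Angles of Arrival at the Rayleigh Limit for General Antenna Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzegar et al. showed that TV-minimization approximately locates a strong source when the difference set of a planar array fills a disc very finely. We prove exact and stable recovery of all sources under a much weaker geometric condition. Each line through the disc only has to be crossed by a thin band in which the difference set has covering radius below a quarter wavelength. The disc may be replaced by a symmetric convex set. For positive amplitudes, the required separation is the Rayleigh limit of that set. Both the separation constant and the quarter wavelength are asymptotically optimal. The method also covers an explicit design with the optimal order of antennas.

## 1 Introduction

An array of $m$ antennas receives a superposition of plane waves, and we want to determine their directions of arrival. If the waves are encoded as the atoms of a measure, this can be attempted without a grid by minimizing the total variation (TV) norm.

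The theory is well developed when the data are the Fourier coefficients of order $|k|\le N$ of a measure on $\mathbb R/2\pi\mathbb Z$. Candès and Fernandez-Granda [2, 3] proved exact and stable recovery at separation $2\cdot 2\pi/N$, and the factor $2$ was lowered to $1.26$ in [4]. Positive measures need no separation for exact recovery [5], while $2\pi/N$ is the threshold for stability [6]. Such results carry over to linear arrays whose differences contain a long arithmetic progression [7]. A general planar array does not measure Fourier coefficients.

### 1.1 TV-Minimization for General Arrays

Let $M$ map a measure on the circle to the covariance matrix that it produces at the array. Given $b\approx M\mu_0$, consider the programs

$$\min \|\mu\|_{TV}\quad\text{subject to}\quad M\mu=b, \tag{P}$$

$$\min \|M\mu-b\|_2\quad\text{subject to}\quad \|\mu\|_{TV}\le\rho. \tag{P$_\rho$}$$

The closest earlier result is Theorem 2.9 of Barzegar, Caire, Flinth, Haghighatshoar, Kutyniok and Wunder [1]. They divide a disc of radius $R$ into cells $I_j$, each with its centroid at a difference of two antenna positions. They then require
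$$\gamma(R)+R^{-k}\lesssim |c_0|,\qquad \gamma(R)=\sum_j\operatorname{diam}(I_j)^2|I_j|,$$
where $c_0$ is the relative amplitude of an isolated source and $k$ is the smoothness of an auxiliary kernel. The conclusion is that every minimizer has a support point near that source. The guaranteed distance does not tend to zero with the noise, and the hypothesis forces $m\gtrsim R^2$.

Later, Govinda Raj and McClellan [8] gave an algorithm for arbitrary planar arrays, based on a truncated Fourier expansion, and studied its success numerically. Exact recovery theorems are known for arrays with an underlying lattice [9, 10] and for independent random measurements [11]. Huang, Li and Liu [12] analyze subspace methods for nonuniform frequency sets with a sumset structure. We know of no earlier theorem that derives exact TV-recovery at the resolution of the aperture from a deterministic geometric condition on an unstructured array.

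In the following statement, the wavelength is $2\pi$.

**Main Result** (simplified form of Theorem 2.2). *Fix $h<\pi/2$ and $\eta>0$, and let $R$ be large. Suppose that each line meeting the disc of radius $R$ is crossed by a path with these properties:*

- *it has length $O(R)$ and stays within $O(R)$ of the origin;*
- *it ends at distance at least $C\sqrt{R\log R}$ on either side of the line;*
- *the difference set is $h$-dense within distance $C\log R$ of it.*

*Then (P) recovers exactly every positive measure with separation $(1+\eta)2\pi/R$, and every complex measure with $1.26$ times that separation. The error of (P$_\rho$) against smooth test functions is linear in the noise and in $\rho-1$.*

The full theorem also treats non-circular apertures, non-sparse measures, and positive measures without separation. It contains the setting of [1] as a special case. For circular arrays of radius $D$, it lowers the number of antennas from order $D^2$ to $5D$. The same proof handles an explicit design with $m\lesssim\sqrt R$. Both orders are optimal.

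Several ingredients are borrowed. Our hypothesis is modelled on the geometric control condition for waves [14], and we test it with Gaussian beams [15] and a form of Green's identity. Lemma 3.1 localizes the proof of Beurling's sampling theorem given by Olevskii and Ulanovskii [13]. The passage from certificates to error bounds follows [3], and the certificate for unseparated positive sources is classical [5]. The main new step is Proposition 3.5, which shows that thin irregular bands of differences determine the low frequencies of a measure up to the full bandwidth of the aperture.

### 1.2 Notation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with distance $|t-a|$, and let $\theta(t)=(\cos t,\sin t)$. The trigonometric polynomials of degree at most $N$ form the space $\mathcal T_N$. We write $\hat\nu(n)=\int e^{-int}d\nu$. For functions, Fourier coefficients and $\|\cdot\|_1$ refer to $dt/2\pi$. The closed disc of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. Matrices carry the Frobenius norm $\|\cdot\|_2$, and $\operatorname{sinc}x=\sin(x)/x$.

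Throughout, $h\in(0,\pi/2)$ and $\eta\in(0,1/2]$ are fixed. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $h$ and $\eta$.

## 2 Theory

We state the model, the geometric condition and the theorem, and then discuss concrete designs and optimality. All proofs are in Section 3.

### 2.1 Physical Model

We use the model of [1]. The antennas sit at $\Delta_1,\dots,\Delta_m\in\mathbb R^2$. The *difference set* $Q$ is the family of all $m^2$ vectors $\Delta_k-\Delta_l$, counted with multiplicity. For a complex measure $\mu$ on $\mathbb T$, put
$$\epsilon_x(t)=e^{i\langle x,\theta(t)\rangle},\qquad u_\mu(x)=\int\epsilon_x\,d\mu,\qquad M\mu=(u_\mu(q))_{q\in Q}.$$
We call $u_\mu$ the *field* of $\mu$. Uncorrelated sources with directions $t_j$ and powers $c_j$ produce the covariance matrix $M(\sum_j c_j\delta_{t_j})$. Positive measures are therefore the physical case, but we allow complex ones, as [1] does.

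### 2.2 Blocking

An *aperture of size $R$* is a compact convex set $K=-K$ with $B_R\subseteq K\subseteq B_{R/\eta}$. Its half-width, seen from direction $t$, is
$$W(t)=\max_{x\in K}\langle x,\theta'(t)\rangle .$$
For $K=B_R$ we have $W\equiv R$.

**Definition 2.1.** Let $L\ge2$ and $\tau\ge1$ be integers, and let $0<w\le L$ and $0<d\le R$.

1. A point $x$ is *covered* if, for every $y\in B_w(x)$, the disc $B_h(y)$ contains at least $\tau$ members of $Q$.
2. The design *blocks* $K$ if, for every line meeting $K$, there is a path of covered points whose endpoints lie on opposite sides of the line, at distance at least $d$ from it. The path must lie in $B_L$ and have length at most $L$.
3. The *quality parameters* are then
$$\Lambda=\min\Big(w,\frac{d^2}{L}\Big),\qquad A=\frac Rd\sqrt{\frac L\tau}.$$

For example, take a connected finite union of covered arcs in $B_L$, of total length at most $L$. If its convex hull contains $K+B_d$, then $K$ is blocked. It may be a ring, a cross or an irregular curve, and nothing is required of $Q$ away from it.

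### 2.3 Main Result

**Theorem 2.2.** *There are constants $C_0,c_0>0$ with the following property. Suppose that the design blocks an aperture $K$ of size $R$, and that*
$$\Lambda\ge C_0\log L. \tag{1}$$
*Let $\|\mu_0\|_{TV}=1$, $\|b-M\mu_0\|_2\le\bar e$ and $\rho\ge1$. Let $\mu_*$ minimize (P$_\rho$), or let it minimize (P) with $\bar e=0$ and $\rho=1$. Put*
$$\nu=\mu_*-\mu_0,\qquad E=A\bar e+\rho-1 .$$

**(i) Arbitrary measures.** *For all $f\in\mathcal T_R$,*
$$\Big|\int f\,d\nu\Big|\lesssim\big(A\bar e+\rho e^{-c_0\Lambda}\big)\|f\|_1 .$$

**(ii) Separated sources.** *Let $\mu_0=\sum_{j=1}^sc_j\delta_{t_j}$ have support $T$, where $t_1<\dots<t_s<t_{s+1}=t_1+2\pi$. Put $\kappa=1$ if all $c_j$ are positive, and $\kappa=1.26$ otherwise. Assume that*
$$\int_{t_j}^{t_{j+1}}W(t)\,dt\ge 2\pi\kappa(1+\eta),\qquad j=1,\dots,s. \tag{2}$$
*Then, for all $g\in C^2(\mathbb T)$,*
$$\int\min\big(1,R\operatorname{dist}(t,T)\big)^2d|\mu_*|\lesssim E,\qquad \Big|\int g\,d\nu\Big|\lesssim E\big(\|g\|_\infty+R^{-2}\|g''\|_\infty\big). \tag{3}$$

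**(iii) Positive sources without separation.** *Let $\mu_0\ge0$ consist of $s\le R$ atoms, with $s\log(eL/s)\le c_0\Lambda$. Then $|\int f\,d\nu|\lesssim E\|f\|_\infty$ for all $f\in\mathcal T_R$.*

*In cases (ii) and (iii), $\mu_0$ is the unique solution of (P) with $b=M\mu_0$.*

**Remark 2.3.**

1. The hypotheses do not involve the sizes of the amplitudes, so arbitrarily weak sources are recovered from exact data.
2. In case (ii), each source with $|c_j|\ge CE$ has a point $t_*\in\operatorname{supp}\mu_*$ with
$$|t_*-t_j|\lesssim R^{-1}\sqrt{E/|c_j|}.$$
Indeed, the second bound in (3), applied to a bump of radius $\eta/R$ at $t_j$, shows that $|\mu_*|$ has mass at least $|c_j|/2$ there. The first bound then gives the claim.
3. The number $1.26$ enters only through the interpolation theorem of [4]. Any smaller constant $\kappa\geq 1$ in that theorem would carry over.
4. We do not claim that $A$ is optimal, and we do not know whether the logarithmic thickness $w$ is needed in general.

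#### 2.3.1 The Quality Parameters of Concrete Designs

**Finely covered discs.** We first compare with [1]. As in the proof given there, we take each cell to contain its own point of $Q$. The centroid property is not needed.

**Proposition 2.4.** *Let $R\in\mathbb N$, and let $B_{4R}$ be partitioned, up to null sets, into cells $I_j$ containing distinct points $q_j\in Q$. Put $\gamma=\sum_j\operatorname{diam}(I_j)^2|I_j|$ and $\beta=4R\max_j|I_j|^{1/2}$. If $\gamma\le1/8$, then $m\gtrsim R^2$, and the design blocks $B_R$ with*
$$h=1,\qquad L=2R,\qquad \Lambda=R/2,\qquad A\le\beta/\sqrt R.$$

Here $\beta$ is the noise factor of [1]. Up to the values of its unspecified constants, the hypothesis of [1] therefore implies ours.

Its conclusion follows as well. Let $\mu_0=c\,\delta_{t_0}+\mu_c$, and let $a\in C^k(\mathbb T)$ satisfy $a(0)=1$ and $|a(\cdot-t_0)|\le|c|/6$ on $\operatorname{supp}\mu_c$. Approximating $a$ by Jackson's theorem and applying (i) gives
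$$\rho\max_{t\in\operatorname{supp}\mu_*}|a(t-t_0)|\ge\tfrac56|c|-C_a\big(\beta\bar e/\sqrt R+\rho R^{-k}\big).$$
Thus $\gamma$ no longer has to be small compared with $|c|$, and the noise factor gains $\sqrt R$.

**Boundary arrays and circular arrays.** The boundary of a convex region has the same difference set as the region, a fact familiar in array design [17].

**Proposition 2.5.** *Let $\Omega$ be compact and convex, and let $\Omega-\Omega$ be an aperture of size $R_0\ge1$. Place antennas around $\partial\Omega$ with arc-length gaps at most $h$. Then the design blocks $(1-\eta)(\Omega-\Omega)$, with $\Lambda\asymp L\asymp R_0$ and $A\lesssim\sqrt{R_0}$.*

For $K=\Omega-\Omega$, the number $W(t)$ is the length of the shadow of $\Omega$ in direction $t$. For positive sources, condition (2) thus becomes Rayleigh's criterion: the separation must exceed the wavelength divided by the shadow length, up to a factor $1+O(\eta)$. By Cauchy's formula, this allows asymptotically two sources per wavelength of perimeter, in line with classical counts of degrees of freedom [19].

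In particular, a uniform circular array of radius $D$ with $m\ge5D$ antennas recovers positive measures exactly and stably at separation $(1+o(1))\pi/D$.

**Sparse crosses.** On a lattice, three rows of differences can replace a band of logarithmic thickness. We combine this with the nested arrays of [18].

**Proposition 2.6.** *Let $P\in4\mathbb N$, $R=P^2/8$, $L=8R$, and*
$$\mathcal D=\{0,\dots,P-1\}\cup\{P,2P,\dots,P^2\}.$$
*Place $m\le8P$ antennas at $(\mathcal D\times\{0,1\})\cup(\{0,1\}\times\mathcal D)$. For every integer $w$ with $C\log L\le w\le R/8$, the conclusions of Theorem 2.2 hold with $K=B_R$, $\Lambda=w$ and $A=w^3\sqrt L$.*

This design resolves sources at separation $O(m^{-2})$ around the whole circle. With $w=\lfloor R/8\rfloor$, we see that it also recovers every positive measure with at most $cm^2$ atoms.

### 2.4 Optimality

**Proposition 2.7.**

1. *(Separation.) Let $Q\subseteq K$, where $K$ is an aperture of size $R\ge C$. There are two discrete probability measures that satisfy (2) with right-hand side $2\pi(1-\eta)$, whose supports are $\gtrsim1/R$ apart, and whose data differ by $\lesssim e^{-cR}$ in each entry.*
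2. *(Covering radius.) Theorem 2.2 is false for every $h>\pi/2$.*
3. *(Unblocked lines.) Let $Q\subseteq B_L$ and $R\le L$. Suppose that a line meeting $B_R$ has distance at least $d$ from $Q$, where $d^2\ge CL\log L$. Then there are probability measures $\mu_\pm$ whose data differ by $\lesssim e^{-cd^2/L}$ in each entry, although $\int f\,d(\mu_+-\mu_-)\ge1/2$ for some $f\in\mathcal T_R$ with $\|f\|_\infty\le1$.*
4. *(Number of antennas.) If $M$ is injective on the probability measures with $s$ atoms and separation at least $\delta$, where $s\delta<2\pi$, then $m(m-1)\ge2s-1$.*
5. *(Circular arrays.) For a uniform circular array of any radius, two distinct probability measures with separation $2\pi/m$ have the same data.*

Part 1 and Proposition 2.5 determine the asymptotic threshold for stable recovery of positive measures by boundary arrays of every convex shape. Part 4 shows that $m\asymp\sqrt R$ in Proposition 2.6 is optimal. Part 5 shows that a uniform circular array needs $m\ge(2-o(1))D$ to reach its Rayleigh limit.

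## References

[1] M. Barzegar, G. Caire, A. Flinth, S. Haghighatshoar, G. Kutyniok, G. Wunder. Estimation of angles of arrival through superresolution – a soft recovery approach for general antenna geometries. arXiv:1711.03996.

[2] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.

[3] E. Candès, C. Fernandez-Granda. Super-resolution from noisy data. *J. Fourier Anal. Appl.* 19, 2013.

[4] C. Fernandez-Granda. Super-resolution of point sources via convex programming. *Inf. Inference* 5, 2016.

[5] Y. de Castro, F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.

[6] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. *STOC*, 2015.

[7] Z. Tan, Y. Eldar, A. Nehorai. Direction of arrival estimation using co-prime arrays: a super resolution viewpoint. *IEEE Trans. Signal Process.* 62, 2014.

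[8] A. Govinda Raj, J. McClellan. Single snapshot super-resolution DOA estimation for arbitrary array geometries. arXiv:1810.00017.

[9] M. Sánchez-Fernández, V. Jamali, J. Llorca, A. Tulino. Gridless multidimensional angle of arrival estimation for arbitrary 3D antenna arrays. arXiv:2008.12323.

[10] M. Ferreira Da Costa, Y. Chi. Compressed super-resolution of positive sources. arXiv:2010.10461.

[11] C. Poon, N. Keriven, G. Peyré. A dual certificates analysis of compressive off-the-grid recovery. arXiv:1802.08464.

[12] W. Huang, K. Li, P. Liu. Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.

[13] A. Olevskii, A. Ulanovskii. On Beurling's sampling theorem in $\mathbb R^n$. arXiv:1106.0576.

[14] C. Bardos, G. Lebeau, J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

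[15] J. Ralston. Gaussian beams and the propagation of singularities. In *Studies in Partial Differential Equations*, MAA, 1982.

[16] H. Montgomery, R. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.

[17] R. Hoctor, S. Kassam. The unifying role of the coarray in aperture synthesis for coherent and incoherent imaging. *Proc. IEEE* 78, 1990.

[18] P. Pal, P. P. Vaidyanathan. Nested arrays: a novel approach to array processing with enhanced degrees of freedom. *IEEE Trans. Signal Process.* 58, 2010.

[19] O. Bucci, C. Gennarelli, C. Savarese. Representation of electromagnetic fields over arbitrary surfaces by a finite and nonredundant number of samples. *IEEE Trans. Antennas Propag.* 46, 1998.

## 3 Proofs

If $K$ is blocked, every line meeting $K$ meets $B_L$. Hence $R\le W\le L$ and $\Lambda\le d\le R$. By (1), choosing $C_0$ large makes $w$, $d$ and $R$ larger than any given constant.

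### 3.1 From the Data to the Low Frequencies

We first bound the field near covered points. We then split a test function into beams, each concentrated along a line, and evaluate each beam by an integral over a path crossing that line.

#### 3.1.1 Local Sampling

**Lemma 3.1.** *Let $w\ge C$, let $u$ be the field of a measure $\nu$, and let $x$ be within distance $1$ of a covered point. Let $(z_q)_{q\in Q}$ satisfy $|z_q-u(q)|\le\zeta$ whenever $|q-x|\le w+1$. Then*
$$|u(x)|+|\nabla u(x)|\lesssim\Big(\frac1\tau\sum_{q\in Q}\frac{|z_q|^2}{(1+|q-x|)^4}\Big)^{1/2}+w\zeta+e^{-cw}\|\nu\|_{TV}. \tag{4}$$

*Proof.* Choose $\varepsilon>0$ such that $\sigma=1+3\varepsilon$ satisfies $\sigma h<\pi/2$. Put $n=\lfloor\varepsilon(w-1)/e\rfloor\ge1$ and
$$\psi(y)=\operatorname{sinc}^2(\varepsilon|y|)\,\operatorname{sinc}^n(\varepsilon|y|/n).$$
The function $\operatorname{sinc}(r|y|)$ is the Fourier transform of the planar projection of the uniform measure on a sphere of radius $r$ in $\mathbb R^3$. So $\psi$ has spectrum in $B_{3\varepsilon}$. Moreover,
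$$\psi(0)=1,\qquad \nabla\psi(0)=0,\qquad |\psi(y)|\lesssim(1+|y|)^{-2},$$
and $|\psi(y)|\le e^{-n}$ for $|y|\ge w-1$.

The function $F=u\,\psi(\cdot-x)$ has spectrum in $B_\sigma$. Bernstein's inequality gives $|u(x)|+|\nabla u(x)|\lesssim\|F\|_\infty$. Since $F$ vanishes at infinity, $|F|$ attains its maximum at some $y_0$. If $|y_0-x|\ge w-1$, then $\|F\|_\infty\le e^{-n}\|\nu\|_{TV}$ and we are done.

Otherwise $B_h(y_0)$ contains at least $\tau$ members $q$ of $Q$, all within $w+1$ of $x$. We use [13, Lemma 1]: if $G$ is bounded on $\mathbb R$, has spectrum in $[-\sigma,\sigma]$ and satisfies $|G(0)|=\|G\|_\infty$, then $|G(r)|\ge|G(0)|\cos\sigma r$ for $|r|<\pi/(2\sigma)$. On the line through $y_0$ and $q$, this yields
$$\cos(\sigma h)\|F\|_\infty\le|F(q)|\le|\psi(q-x)|\,|z_q|+\zeta .$$
Average over $\tau$ such members and apply Cauchy–Schwarz. ∎

#### 3.1.2 A Change of Variable

The next lemma straightens the direction-dependent resolution. For $K=B_R$, one can take $\phi(t)=t$.

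**Lemma 3.2.** *There is an integer $B\ge1$, depending only on $\eta$, with the following property. Let $K$ be an aperture of size $R\ge C$, and let $\lambda\in[1/2,2]$. Then there are an integer $N\asymp R$ and a map $\phi$ such that $\phi(t)-t$ is a real trigonometric polynomial,*
$$B^{-1}\le\phi'\le B\ \text{ on }\mathbb R,\qquad|\phi''|\le B\ \text{ on }\{|\operatorname{Im}t|\le1\}, \tag{5}$$
*and $|N\phi'/W-\lambda|\le\eta/4$ on $\mathbb R$.*

*Proof.* The function $W/R$ is $\eta^{-1}$-Lipschitz with values in $[1,1/\eta]$. So a Fejér mean $V$ of $W$, of an order depending only on $\eta$, satisfies $|V/W-1|\le\eta/20$ and $R\le V\le R/\eta$. Take $\phi'=V/\hat V(0)$ and $N=\lfloor\lambda\hat V(0)\rfloor$. The degree and coefficients of $\phi'$ are bounded in terms of $\eta$, which gives (5). Finally, $|N\phi'/W-\lambda|\le\eta/10+2/R\le\eta/4$. ∎

We call $\phi$ *regular* if it has this form and satisfies (5). The identity is regular. For regular $\phi$, real $t$ and $|y|\le1$, we have
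$$|e^{ik\phi(t-iy)}|\le e^{k\phi'(t)y+B|k|y^2/2},\qquad|\epsilon_x(t-iy)|=e^{\langle x,\theta'(t)\rangle\sinh y}. \tag{6}$$
The first bound is Taylor's formula. The second follows from $\theta(t-iy)=\theta(t)\cosh y-i\theta'(t)\sinh y$.

#### 3.1.3 Beams

Let $\chi$ be the multiple of $\cos^{2L}(t/2)$ with mean one. The normalizing factor is $4^L/\binom{2L}{L}\le2\sqrt L$.

**Lemma 3.3.** *Let $\phi$ be regular, $a\in\mathbb T$, $x\in B_L$, $0<d\le L$, and $k\in\mathbb Z$ with $|k|\le L$. Put*
$$G(t)=\chi(t-a)e^{ik\phi(t)}\epsilon_{-x}(t).$$
*If $\pm(\langle x,\theta'(a)\rangle-k\phi'(a))\ge d/2$, then, with the same sign,*
$$|\hat G(\pm n)|\le2\sqrt L\,e^{-cd^2/L-cnd/L}\qquad\text{for all }n\ge0 .$$

*Proof.* By conjugation it suffices to treat the upper sign. Let $0<y\le1$, and put
$$r=|\theta(t)-\theta(a)|=|\theta'(t)-\theta'(a)|\ge|t-a|/2.$$
Then
$$\Big|\cos\frac{t-a-iy}2\Big|^2=\frac{\cos(t-a)+\cosh y}2\le e^{-r^2/4+y^2/2}$$
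and
$$\langle x,\theta'(t)\rangle-k\phi'(t)\ge d/2-(1+2B)Lr.$$
Using (6) and $\sinh y-y\le y^2/2$, we obtain
$$\log\frac{|G(t-iy)|}{2\sqrt L}\le-\frac{Lr^2}4+(1+2B)Lry-\frac{dy}2+(1+B)Ly^2\le C_1Ly^2-\frac{dy}2,$$
where $C_1=(1+2B)^2+1+B$. Since $G$ is entire and periodic, shifting the contour gives $|\hat G(n)|\le e^{-ny}\sup_t|G(t-iy)|$. Take $y=d/(4C_1L)$. ∎

Let $H$ be the periodic Hilbert transform,
$$Hg(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb T}\cot\Big(\frac{t-\alpha}2\Big)g(\alpha)\,d\alpha .$$
It has the Fourier multiplier $-i\operatorname{sgn}n$.

**Lemma 3.4.** *Let $\Gamma$ be a polygonal path from $x_-$ to $x_+$, let $g$ be smooth, and let $u$ be the field of $\nu$. Then*
$$\Big|\int\big[\epsilon_{x_+}H(\epsilon_{-x_+}g)-\epsilon_{x_-}H(\epsilon_{-x_-}g)\big]d\nu\Big|\le\|g\|_1\int_\Gamma(|u|+|\nabla u|)\,|dx| .$$

*Proof.* The addition formulas give
$$\cot\Big(\frac{t-\alpha}2\Big)\big(\theta(t)-\theta(\alpha)\big)=\theta'(t)+\theta'(\alpha).$$
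By the fundamental theorem of calculus along $\Gamma$,
$$\cot\Big(\frac{t-\alpha}2\Big)\Big[\epsilon_x(t)\epsilon_{-x}(\alpha)\Big]_{x=x_-}^{x=x_+}=i\int_\Gamma\epsilon_x(t)\epsilon_{-x}(\alpha)\,\langle\theta'(t)+\theta'(\alpha),dx\rangle .$$
Integrate this bounded kernel against $g(\alpha)\,d\alpha/2\pi$ and $d\nu(t)$. On the right, use $\int\epsilon_x\,d\nu=u(x)$ and $i\int\theta'\epsilon_x\,d\nu=(-\partial_2u,\partial_1u)(x)$. ∎

#### 3.1.4 The Low-Frequency Estimate

Exact recovery requires an error term in a norm weaker than the TV-norm. Put $L'=5BL$ and
$$[\nu]=\sup_{n\in\mathbb Z}\,\min\big(1,e^{(L'-|n|)/2}\big)\,|\hat\nu(n)| .$$
This is a norm on measures, and $[\nu]\le\|\nu\|_{TV}$.

**Proposition 3.5.** *Suppose that the design blocks $K$ and that (1) holds. Let $\phi$ be regular, and let $N\in\mathbb N$ satisfy $N\phi'\le W$. Then, for every measure $\nu$ and every $f\in\mathcal T_N$,*
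$$\Big|\int f\circ\phi\,d\nu\Big|\lesssim\|f\|_1\big(A\|M\nu\|_2+e^{-c\Lambda}[\nu]\big).$$

*Proof.* Since $\phi'$ has mean one, $N\le\min(L,R/\eta)$.

*Step 1: truncation.* Let $\nu_1$ be the partial Fourier sum of $\nu$ over $|n|\le L'$, and let $u$ be its field. Then $\|\nu_1\|_{TV}\lesssim L[\nu]$.

Let $G$ be either $\epsilon_q$ with $|q|\le3L$, or $e^{ik\phi}$ with $|k|\le N$. By (6) with $y=\pm1$, we have $|\hat G(n)|\le e^{4BL-|n|}$. Hence
$$\Big|\int G\,d(\nu-\nu_1)\Big|\le[\nu]\sum_{|n|>L'}e^{4BL-|n|+(|n|-L')/2}\lesssim e^{-L}[\nu]. \tag{7}$$
At points of $B_L$, we may therefore apply Lemma 3.1 to $\nu_1$, with $z=M\nu$ and $\zeta\lesssim e^{-L}[\nu]$.

*Step 2: integration along a path.* Take a path as in Definition 2.1, with endpoints $x_\pm$. Choose points $x_-=x_0,\dots,x_J=x_+$ on it with $|x_{j+1}-x_j|\le1$ and $J$ minimal. Then $J\le L$, and $|x_i-x_j|>1$ whenever $|i-j|\ge2$.

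The polygon $\Gamma$ through these points lies in $B_L$, within distance $1$ of covered points. Its length in any unit disc is bounded by an absolute constant, so $\int_\Gamma(1+|q-x|)^{-4}|dx|\lesssim1$ for every $q$. Integrating (4) and applying Cauchy–Schwarz gives
$$\int_\Gamma(|u|+|\nabla u|)\,|dx|\lesssim\sqrt{L/\tau}\,\|M\nu\|_2+L^2e^{-c\Lambda}[\nu]. \tag{8}$$

*Step 3: decomposition into beams.* Put $d_1=\lfloor d/(2B)\rfloor\ge1$. Write $f=\sum_{\ell\in\mathbb Z} f_\ell$, where
$$\hat f_\ell(k)=\big(1-|k-\ell d_1|/d_1\big)_+\hat f(k).$$
These multipliers belong to modulated Fejér kernels, so $\|f_\ell\|_1\le\|f\|_1$. The number of nonzero $f_\ell$ is $\lesssim R/d$. Let $k_\ell$ be the point of $[-N,N]$ nearest to $\ell d_1$. Every frequency $k$ of $f_\ell$ satisfies $|k-k_\ell|\le d_1$.

For $a\in\mathbb T$, put $g_{\ell,a}=\chi(\cdot-a)\,(f_\ell\circ\phi)$. The average of $g_{\ell,a}$ over $a$ is $f_\ell\circ\phi$. The average of $\|g_{\ell,a}\|_1$ is $\|f_\ell\circ\phi\|_1\le B\|f\|_1$.

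*Step 4: a single beam.* Fix $g=g_{\ell,a}$. Since $|k_\ell|\phi'(a)\le W(a)$, the line
$$\{x:\langle x,\theta'(a)\rangle=k_\ell\phi'(a)\}$$
meets $K$. Take a path for this line and label its endpoints by their sides. For every frequency $k$ of $f_\ell$,
$$\pm\big(\langle x_\pm,\theta'(a)\rangle-k\phi'(a)\big)\ge d-Bd_1\ge d/2 .$$
The multiplier of $H\mp i$ vanishes where $\pm n<0$. Sum Lemma 3.3 over the remaining $n$ and over $k$, using $|\hat f_\ell(k)|\le\|f\|_1$. This gives
$$\|\epsilon_{x_\pm}H(\epsilon_{-x_\pm}g)\mp ig\|_\infty\lesssim L^3e^{-c\Lambda}\|f\|_1 .$$
So the bracket in Lemma 3.4 equals $2ig$ up to this error. With (8), we get
$$\Big|\int g\,d\nu_1\Big|\lesssim\|g\|_1\Big(\sqrt{L/\tau}\,\|M\nu\|_2+L^2e^{-c\Lambda}[\nu]\Big)+L^4e^{-c\Lambda}\|f\|_1[\nu].$$

*Step 5: summation.* Average over $a$, sum over $\ell$, and use (7) to return from $\nu_1$ to $\nu$. The result is the claimed bound with error term $L^5e^{-c\Lambda}[\nu]$. By (1), the factor $L^5$ is absorbed after halving $c$. ∎

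### 3.2 Certificates for Separated Sources

We use two published results. Let $S\subset\mathbb T$ be finite, with pairwise distances at least $\delta$.

**(F)** [4, Proposition 2.3] If $n\ge10^3$ and $\delta\ge1.26\cdot2\pi/n$, then any unimodular values on $S$ are interpolated by some $v\in\mathcal T_n$ with $\|v\|_\infty\le1$.

**(MV)** [16, Theorem 1] For real representatives of the points of $S$ and complex numbers $a_x$,
$$\Big|\sum_{x\ne y}\frac{a_x\overline{a_y}}{\sin((x-y)/2)}\Big|\le\frac{2\pi}\delta\sum_x|a_x|^2 .$$

Since $\sum_{k=1}^ne^{ikt}=(e^{i(n+1/2)t}-e^{it/2})/(2i\sin(t/2))$, (MV) shows that the Gram matrix of the vectors $(e^{ikx})_{k=1}^n$, $x\in S$, has all eigenvalues at least $n-2\pi/\delta$. If this number is positive, least-norm interpolation and Cauchy–Schwarz give, for each $x\in S$, a polynomial $p$ with frequencies in $\{1,\dots,n\}$ such that
$$p(x)=1,\qquad p=0\ \text{ on }S\setminus\{x\},\qquad\|p\|_\infty^2\le\frac n{n-2\pi/\delta}. \tag{9}$$

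**Lemma 3.6.** *Let $N\ge C$. Let $\mu_0=\sum_jc_j\delta_{t_j}$ have TV-norm one and support $T$, with pairwise distances at least $\delta=2\pi\kappa(1+\eta/4)/N$. Let $\|\mu_*\|_{TV}\le\rho$, where $\rho\ge1$. Put $\nu=\mu_*-\mu_0$, $\omega(t)=\min(1,N\operatorname{dist}(t,T))$, and*
$$\xi=\sup\Big\{\Big|\int f\,d\nu\Big|:f\in\mathcal T_N,\ \|f\|_\infty\le1\Big\}.$$
*Then, for all $g\in C^2(\mathbb T)$,*
$$\int\omega^2d|\mu_*|\lesssim\xi+\rho-1,\qquad\Big|\int g\,d\nu\Big|\lesssim(\xi+\rho-1)\big(\|g\|_\infty+N^{-2}\|g''\|_\infty\big).$$

*Proof.* Put $r=\lfloor\eta N/40\rfloor$ and $n=N-3r$. Then $r\asymp N$, $n\ge10^3$, and
$$n\delta\ge2\pi\kappa(1+\eta/8),\qquad r(\delta+1/N)\le1 .$$
The polynomial
$$F(t)=\Big(\frac{\sin(rt/2)}{r\sin(t/2)}\Big)^2\in\mathcal T_r$$
satisfies $F(0)=1$, $F\ge1/2$ on $|t|\le1/N$, and $F(t)\lesssim(1+N|t|)^{-2}$.

For $x\in\mathbb T$, let $T_x=\{t_j:|t_j-x|<\delta\}$. This set has at most two elements, and $S_x=\{x\}\cup(T\setminus T_x)$ is $\delta$-separated. Let $p_x$ be the polynomial (9) for $x$ and $S_x$. Then $\|p_x\|_\infty\lesssim1$.

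*Step 1: interpolants.* There are $v,v_x\in\mathcal T_n$, bounded in modulus by $1$, such that
$$v(t_j)=\overline{c_j}/|c_j|\ \text{ for all } j,\qquad v_x=v\ \text{ on }T\setminus T_x,\qquad|v_x(x)-v(x)|\gtrsim1 .$$
In the positive case, take $v=1$ and $v_x=1-|p_x|^2/\|p_x\|_\infty^2$. In the complex case, apply (F) to $T$ and then to $S_x$, prescribing at $x$ a unimodular value at distance at least $1$ from $v(x)$.

By Bernstein's inequality, there is a constant $c_1\in(0,1]$ with $|v_x(t)-v(t)|\ge c_1$ for $|t-x|\le c_1/N$.

*Step 2: a certificate with quadratic decay.* Let $X\subset\mathbb T$ be an equispaced grid of $\lceil2\pi N/c_1\rceil$ points. For $x\in X$, put
$$\lambda_x(t)=c_2F(t-x)\prod_{t_j\in T_x}\big(1-\cos r(t-t_j)\big).$$
By the decay of $F$, the constant $c_2>0$ can be chosen so that $\sum_x\lambda_x\le1/2$. Define
$$\tilde v=\Big(1-\sum_{x\in X}\lambda_x\Big)v+\sum_{x\in X}\lambda_xv_x\in\mathcal T_N .$$
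For each $j$ and $x$, either $\lambda_x(t_j)=0$ or $v_x(t_j)=v(t_j)$. Hence $\tilde v=v$ on $T$.

Convex combinations obey
$$\Big|\sum_i\alpha_iz_i\Big|^2=\sum_i\alpha_i|z_i|^2-\sum_{i<k}\alpha_i\alpha_k|z_i-z_k|^2.$$
If $x$ is the grid point nearest to $t$, this gives $1-|\tilde v(t)|^2\ge c_1^2\lambda_x(t)/2$. For $t_j\in T_x$ we have $r|t-t_j|\le1$, so the corresponding factor of $\lambda_x(t)$ is $\gtrsim N^2|t-t_j|^2$. If there are two factors, one of the distances $|t-t_j|$ is at least $\delta/2$. In every case $\lambda_x(t)\gtrsim\omega(t)^2$, and so $|\tilde v|\le1-c\,\omega^2$.

The first claim now follows from
$$1=\int\tilde v\,d\mu_0\le\xi+\int|\tilde v|\,d|\mu_*|\le\xi+\rho-c\int\omega^2d|\mu_*| .$$

*Step 3: Hermite interpolation.* Assume $\|g\|_\infty+N^{-2}\|g''\|_\infty\le1$, so that $\|g'\|_\infty\lesssim N$. The polynomial $F_j=|p_{t_j}|^2F(\cdot-t_j)$ equals $1$ at $t_j$ and has double zeros at the other points of $T$. Put
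$$f(t)=\sum_jF_j(t)\Big(g(t_j)+\frac{g'(t_j)-g(t_j)F_j'(t_j)}r\,\sin r(t-t_j)\Big)\in\mathcal T_N .$$
Then $f=g$ and $f'=g'$ on $T$. Bernstein's inequality bounds the brackets by a constant, so the decay of $F$ gives $\|f\|_\infty\lesssim1$. Hence $\|f''\|_\infty\lesssim N^2$, and Taylor's formula gives $|g-f|\lesssim\omega^2$. Therefore
$$\Big|\int g\,d\nu\Big|\le\Big|\int f\,d\nu\Big|+\int|g-f|\,d|\mu_*|\lesssim\xi+\rho-1 .\qquad∎$$

### 3.3 Proof of Theorem 2.2

Since $\mu_0$ is feasible, both programs give $\|\mu_*\|_{TV}\le\rho$ and $\|M\nu\|_2\le2\bar e$.

*Part (i).* Apply Proposition 3.5 with $\phi(t)=t$ and $N=\lfloor R\rfloor$, and use $[\nu]\le2\rho$.

For the other parts, given $\phi$ and $N$, let
$$\xi=\sup\Big\{\Big|\int f\circ\phi\,d\nu\Big|:f\in\mathcal T_N,\ \|f\|_\infty\le1\Big\}.$$
Proposition 3.5 gives
$$\xi\le CA\bar e+Ce^{-c\Lambda}[\nu]. \tag{10}$$
In both cases we shall prove, with the same $c$, that
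$$[\nu]\lesssim e^{c\Lambda/2}(\xi+\rho-1). \tag{11}$$
For large $C_0$, the last term of (10) is then at most $(\xi+\rho-1)/2$, and hence $\xi\lesssim E$. If $E=0$, then (11) gives $\nu=0$, which is the uniqueness statement.

*Part (ii).* Take $\phi$ and $N$ from Lemma 3.2 with $\lambda=1-\eta/4$, so that $(1-\eta/2)W\le N\phi'\le W$. By (2),
$$N\big(\phi(t_{j+1})-\phi(t_j)\big)\ge2\pi\kappa(1-\eta/2)(1+\eta)\ge2\pi\kappa(1+\eta/4).$$
Thus Lemma 3.6 applies to the images of $\mu_0$ and $\mu_*$ under $\phi$. We have $N\asymp R$, the map $\phi$ is bi-Lipschitz, and
$$\|(g\circ\phi^{-1})''\|_\infty\lesssim\|g'\|_\infty+\|g''\|_\infty\lesssim\|g''\|_\infty.$$
So both bounds in (3) hold with $\xi+\rho-1$ in place of $E$.

Taking $g(t)=e^{-int}$ gives $|\hat\nu(n)|\lesssim(1+n^2)(\xi+\rho-1)$, and hence $[\nu]\lesssim L^2(\xi+\rho-1)$. By (1), this implies (11). Therefore $\xi+\rho-1\lesssim E$, which proves (3).

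*Part (iii).* Take $\phi(t)=t$ and $N=\lfloor R\rfloor\ge s$. Let
$$P(z)=\prod_{j=1}^s(z-e^{it_j}),\qquad g(t)=4^{-s}|P(e^{it})|^2.$$
Then $g\in\mathcal T_s$ and $0\le g\le1$. From $1=\int(1-g)\,d\mu_0\le\xi+\int(1-g)\,d|\mu_*|$ we get
$$\int g\,d|\mu_*|\le\xi+\rho-1 .$$

For $n>s$, divide $z^{n+s}=P(z)^2S(z)+U(z)$ with $\deg U<2s$. The quotient $S(z)$ is the divided difference of the monomial at $z$ and the $2s$ roots of $P^2$. It is therefore the complete homogeneous symmetric polynomial of degree $n-s$ in these $2s+1$ numbers. On the unit circle, $|S|\le\binom{n+s}{2s}$. Consequently
$$|e^{int}-e^{-ist}U(e^{it})|\le b_n\,g(t),\qquad b_n=\frac{4^s(2n)^{2s}}{(2s)!}\ge1 .$$
The polynomial $e^{-ist}U(e^{it})$ lies in $\mathcal T_s$ and is bounded by $2b_n$. Using it and its conjugate, we find
$$|\hat\nu(\pm n)|\le3b_n(\xi+\rho-1).$$
For $|n|\le s$ we simply have $|\hat\nu(n)|\le\xi$.

The function $n^{2s}e^{-n/2}$ decreases for $n\ge4s$, and $L'\ge4s$. Hence
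$$[\nu]\le3b_{L'}(\xi+\rho-1)\le3\Big(\frac{10eBL}s\Big)^{2s}(\xi+\rho-1).$$
Since $s\log(eL/s)\le c_0\Lambda$ and $s\le L$, this gives (11) when $c_0$ is small enough. ∎

### 3.4 Concrete Designs

*Proof of Proposition 2.4.* We have $|I_j|\le\operatorname{diam}(I_j)^2$, and there are at most $m^2$ cells. So $\gamma\ge\sum_j|I_j|^2\ge|B_{4R}|^2/m^2$, which gives $m\gtrsim R^2$.

Cells of diameter above $1/2$ have total area at most $4\gamma\le1/2$. For $y\in B_{3R}$, the other cells therefore cover an area of at least $\pi/4-1/2>1/4$ in $B_{1/2}(y)$. Those that meet this disc have their points $q_j$ in $B_1(y)$. So every point of $B_{2R}$ is covered, with $h=1$, $w=R$ and $\tau=\lceil4R^2/\beta^2\rceil$. Cross each line by a perpendicular segment of length $2R$ centred at one of its points in $B_R$. This gives $d=R$ and $L=2R$. ∎

*Proof of Proposition 2.5.* Let $x\in\Omega-\Omega$. The convex bodies $\Omega$ and $\Omega+x$ intersect, and neither lies in the interior of the other. So their boundaries meet, and $x$ is a difference of two boundary points. Each of these is within $h/2$ of an antenna, whence $\operatorname{dist}(x,Q)\le h$.

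The set $K=(1-\eta)(\Omega-\Omega)$ is an aperture of size $(1-\eta)R_0$, and $K+B_{\eta R_0}\subseteq\Omega-\Omega$ by convexity. Perpendicular segments centred in $K$ show that $K$ is blocked with $d=w=\eta R_0/2$, $L=\lceil R_0/\eta\rceil$ and $\tau=1$. ∎

*Proof of Proposition 2.6.* The difference set contains $\{-8R,\dots,8R\}\times\{-1,0,1\}$ and its transpose. Since $4R/\sqrt2\ge2R$, each line meeting $B_R$ is crossed by the segment $[-4R,4R]$ of one of the axes, with $d=R$.

The proof of Theorem 2.2 uses covered points only to obtain (8) from (4). It therefore suffices to prove (4) on these two segments, with $\tau$ replaced by $w^{-6}$. By symmetry, let $x=(k+r,0)$ with $k\in\mathbb Z$ and $|r|\le1/2$. Then
$$\begin{aligned}\epsilon_x&=e^{ik\cos t}\,\Phi_0(\cos t),&\Phi_0(p)&=e^{irp},\\ \partial_{x_1}\epsilon_x&=e^{ik\cos t}\,\Phi_1(\cos t),&\Phi_1(p)&=ipe^{irp},\\ \partial_{x_2}\epsilon_x&=e^{ik\cos t}\sin(\sin t)\,\Phi_2(\cos t),\quad&\Phi_2(p)&=ie^{irp}/\operatorname{sinc}\sqrt{1-p^2}.\end{aligned}$$
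The functions $\Phi_l$ are holomorphic and uniformly bounded on $|p|\le2$, because $|1-p^2|\le5<\pi^2$ there. The function $\arcsin$ maps the unit disc into $|p|\le\pi/2$. Cauchy's estimates for $\Phi_l\circ\arcsin$ therefore give
$$\Phi_l(p)=\sum_{j\ge0}a_{l,j}\sin^jp\quad\text{on }[-1,1],\qquad|a_{l,j}|\lesssim1 .$$
Keeping the terms with $j\le w-2$ causes a uniform error $\lesssim(\sin1)^w$. Each retained term contributes a combination of waves $\epsilon_q$ with $q\in\{k-j,\dots,k+j\}\times\{-1,0,1\}$, whose coefficients have total modulus $\lesssim1$. These $q$ lie in $Q\cap B_w(x)$. Thus
$$|u(x)|+|\nabla u(x)|\lesssim w\max_{q\in Q\cap B_w(x)}|z_q|+w\zeta+e^{-cw}\|\nu\|_{TV},$$
which implies (4) with $\tau=w^{-6}$. ∎

### 3.5 Proof of Proposition 2.7

*1.* Use Lemma 3.2 with $\lambda=1+3\eta/4$, so that $(1+\eta/2)W\le N\phi'\le(1+\eta)W$. Take the uniform probability measures on
$$\phi^{-1}(2\pi\mathbb Z/N)\qquad\text{and}\qquad\phi^{-1}(\pi/N+2\pi\mathbb Z/N).$$
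Their supports are $\gtrsim1/R$ apart. The integral of $W$ over each gap is at least $2\pi/(1+\eta)\ge2\pi(1-\eta)$.

For $q\in K$, the $k$-th Fourier coefficient of $\epsilon_q\circ\phi^{-1}$ is $\int\epsilon_qe^{-ik\phi}\phi'\,dt/2\pi$. If $k\ge N$, then $\langle q,\theta'\rangle\le W\le k\phi'/(1+\eta/2)$. By (6), the integrand at $t-iy$ is $\lesssim e^{-cky+Cky^2}$ for $0<y\le1$. A small constant $y$ shows that the coefficient is $\lesssim e^{-ck}$. Negative $k$ follow by conjugation. The two measurements at $q$ differ by twice the sum of these coefficients over the odd multiples of $N$, which is $\lesssim e^{-cR}$.

*2.* Given $h>\pi/2$, choose $\varepsilon>0$ with $\pi^2+\varepsilon^2\le4h^2$. Fill a large square with the lattice $\pi\mathbb Z\times\varepsilon\mathbb Z$. Such designs block arbitrarily large discs with $\Lambda\asymp L$. However, $M\delta_0=M\delta_\pi$.

*3.* Write the line as $\langle x,\theta'(a)\rangle=r$ with $0\le r\le R$, and put $k=\lfloor r\rfloor$. Since $Q=-Q$, we have $|\langle q,\theta'(a)\rangle\pm k|\ge d/2$ for all $q\in Q$. Since $0\in Q$, we also have $k\ge d/2$ and $d\le L$. Put
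$$f(t)=\sin k(t-a),\qquad d\mu_\pm=\chi(t-a)\,(1\pm f(t))\,dt/2\pi .$$
These are probability measures because $\chi$ is even. Lemma 3.3, with $\phi(t)=t$, $x=-q$, frequencies $\pm k$ and $n=0$, bounds each entry of $M(\mu_+-\mu_-)$ by $4\sqrt L\,e^{-cd^2/L}$. The factor $\sqrt L$ is absorbed by the assumption on $d$.

On the other hand, $\int f\,d(\mu_+-\mu_-)=1-\hat\chi(2k)$. The same lemma, with $x=0$, frequency $-k$ and $n=k$, gives $|\hat\chi(2k)|\le1/2$.

*4.* For a probability measure, $M\mu$ is Hermitian with unit diagonal, so it has $m(m-1)$ real parameters. Small perturbations of the uniform measure on $s$ equispaced points are $\delta$-separated and form an open family of dimension $2s-1$. Invariance of domain gives the claim.

*5.* If $\Delta_k=D\,\theta(2\pi k/m)$, then $\Delta_k-\Delta_l$ is a multiple of $\theta'(\pi(k+l)/m)$. The corresponding plane wave is invariant under the reflection $t\mapsto\pi+2\pi(k+l)/m-t$. Each such reflection exchanges the two sets
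$$\frac\pi2\pm\frac\pi{2m}+\frac{2\pi}m\mathbb Z .$$
The uniform probability measures on these two sets therefore have the same data. ∎
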